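# A One-Inequality Proof of the Recovery Guarantees of SOMP Under the $\ell_2$-Norm of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous orthogonal matching pursuit (SOMP) estimates the support of a row-sparse matrix one index at a time. Zhang and Kim proved that it succeeds when the mutual coherence satisfies $\mu<1/(2L-1)$ and each of the $L$ nonzero rows has norm above $2\|\mathbf N\|_2/(1-(2L-1)\mu)$, where $\mathbf N$ is the noise. We derive this theorem from one inequality that treats all atoms alike. The inequality holds because subtracting $(1+\mu)\mathbf I$ from the Gram matrix leaves every entry, including the diagonal ones, in $[-\mu,\mu]$. It settles both the selection of atoms and the stopping test, without an exact recovery condition or an eigenvalue bound. The bounds on the recovery probability under random noise follow, with a wider range of stopping thresholds.

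## I. Introduction

Joint sparse recovery starts from observations

$$\mathbf Y=\mathbf\Phi\mathbf C+\mathbf N. \tag{1}$$

The known matrix $\mathbf\Phi\in\mathbb R^{M\times N}$ has unit-norm columns $\boldsymbol\phi_1,\dots,\boldsymbol\phi_N$, called atoms, and $\mathbf N\in\mathbb R^{M\times d}$ is noise. The signal $\mathbf C\in\mathbb R^{N\times d}$ has rows $\mathbf c_j$, which are nonzero exactly on an unknown set $\Omega$ of size $L\ge1$. The task is to find $\Omega$. Guarantees for SOMP are commonly expressed through

$$\mu=\max_{i\ne j}|\boldsymbol\phi_i^T\boldsymbol\phi_j|,\qquad C_{\min}=\min_{j\in\Omega}\|\mathbf c_j\|_2 .$$

Without noise, $\mu<1/(2L-1)$ suffices both for $d=1$, where the algorithm is called OMP [2], and for general $d$ [3]. Coherence conditions for noisy SOMP appear in [4], [5]. The main theorem of Zhang and Kim [1, Theorem 1] states that $L$ iterations recover $\Omega$ if

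$$\mu<\frac1{2L-1}\qquad\text{and}\qquad C_{\min}>\frac{2\|\mathbf N\|_2}{1-(2L-1)\mu}. \tag{2}$$

Their Theorems 2–4 extend this to a residual-based stopping rule and to random noise. Their analysis follows Cai and Wang [6] and uses five lemmas from [2], [5], [6].

The simplest earlier argument we know is that of Donoho, Elad and Temlyakov for OMP [7, Theorem 5.1]. It regards each residual as a new noisy observation and compares the atom having the largest coefficient with the atoms outside the support. It has been applied to Gaussian noise [8] and to block sparsity [9], and a version for coherent dictionaries appears in [10, Theorem 1.2]. Wang and Shim [11] give another short proof for noiseless OMP.

We take from [7], [8] the representation of the residual and the use of its largest coefficient. Shifting the diagonal of the Gram matrix is also a known device. The shift $1+\mu$ underlies the null-space estimate of Gribonval and Nielsen [12], and the shift $1-\mu$ is used in [11] to bound a restricted isometry constant. Here the shift is applied to the greedy selection itself. Our contributions are as follows.

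- We prove the main theorem of [1] from a single estimate, valid for every atom whether or not it belongs to the support. The estimate needs only the triangle inequality.
- The same estimate shows that the algorithm does not stop early. This gives Theorems 2–4 of [1] for a whole interval of thresholds. One boundary case of the stopping rule in [1] needs a correction, described in Section II-A.
- The estimate also gives a short proof, for every $d$ and with noise, of the partial-support conditions for OMP in [13], [14].

### A. Paper Organization and Notation

Section II describes the algorithms and compares the proofs. Section III proves the estimate. Sections IV and V treat bounded and random noise. Section VI gives examples at the boundary of the hypotheses, and Section VII concludes. The complete proof of the main theorem consists of Lemma 1 and Theorem 1.

*Notation:* $\|\cdot\|_2$ is the Euclidean norm of a vector or the spectral norm of a matrix. The $j$th row of $\mathbf X$ is $\mathbf x_j$. We write

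$$\nu=\max_j\|\boldsymbol\phi_j^T\mathbf N\|_2 .$$

Since the atoms have unit norm, $\nu\le\|\mathbf N\|_2$.

## II. Background

### A. SOMP Algorithms

SOMP maintains an index set $S$, initially empty. Let $\widehat{\mathbf C}$ be a least-squares fit to $\mathbf Y$ among coefficient matrices whose rows vanish outside $S$. The residual is

$$\mathbf R=\mathbf Y-\mathbf\Phi\widehat{\mathbf C}=\mathbf\Phi\mathbf X+\mathbf N,\qquad \mathbf X=\mathbf C-\widehat{\mathbf C}. \tag{3}$$

Equivalently, $\mathbf R$ is the projection of $\mathbf Y$ onto the orthogonal complement of the atoms in $S$. We call $\|\boldsymbol\phi_j^T\mathbf R\|_2$ the *score* of $j$, so indices in $S$ have score zero. An iteration adds an index of largest score to $S$, with ties broken arbitrarily. As in [1], there are two stopping rules.

- **SOMPS** stops after $L$ iterations.
- **SOMPT** stops as soon as $\|\mathbf R\|_2\le\tau$, for a given threshold $\tau$.

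The test $\|\mathbf R\|_2\le\tau$ is the one verified in the proof of [1, Theorem 2]. The pseudocode of [1] has the *strict test* $\|\mathbf R\|_2<\tau$, with which that theorem can fail when $\|\mathbf N\|_2=\tau$ (Example 2). We cover both tests.

### B. Motivations

The proof in [1] projects the signal and the noise separately. It then needs a bound on Tropp's exact recovery constant, a comparison of projected correlations, and a lower bound on the smallest eigenvalue of a projected Gram matrix. A second eigenvalue computation handles the stopping test.

The argument of [7], [8] is shorter, and it carries over to SOMP when absolute values are replaced by row norms. It expands the correlations twice. For the largest row of $\mathbf X$, it separates the diagonal term from the other $L-1$ terms to get a lower bound. For an atom outside $\Omega$, it sums $L$ terms to get an upper bound. It then compares the two bounds.

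Two estimates are needed there because the diagonal of $\mathbf\Phi^T\mathbf\Phi$ is treated differently from the other entries. Writing each diagonal entry as $(1+\mu)-\mu$ removes this distinction. Condition (2) then has a direct meaning: *$\mathbf\Phi^T\mathbf R$ approximates $(1+\mu)\mathbf X$, row by row, to within less than half the norm of its largest row.* An error that small cannot turn a zero row into the largest one.

Relative to [1], this removes all five lemmas and every eigenvalue estimate. Relative to the already short argument of [7], [8], the saving is smaller: one estimate replaces two, and it also supplies the stopping threshold.

## III. Preliminaries

**Lemma 1 (Uniform correlation bound).** *If $\mathbf R=\mathbf\Phi\mathbf X+\mathbf N$, then for every $j$,*

$$\big\|\boldsymbol\phi_j^T\mathbf R-(1+\mu)\mathbf x_j\big\|_2\le\mu\sum_k\|\mathbf x_k\|_2+\nu. \tag{4}$$

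*Proof:* Every entry of $\mathbf B=\mathbf\Phi^T\mathbf\Phi-(1+\mu)\mathbf I$ lies in $[-\mu,\mu]$, and the vector on the left is $\sum_kB_{jk}\mathbf x_k+\boldsymbol\phi_j^T\mathbf N$. ∎

For $d=1$ and $\mathbf R=\mathbf N=\mathbf 0$, this is the null-space estimate of [12].

## IV. Recovery Guarantees Under Bounded Noise

### A. SOMPS Under Bounded Noise

**Theorem 1.** *Suppose that*

$$2\nu<\big(1-(2L-1)\mu\big)C_{\min}, \tag{5}$$

*which holds in particular under (2). Then SOMPS recovers $\Omega$.*

*Proof:* Suppose $S\subsetneq\Omega$, as is true initially. The matrix $\mathbf X$ in (3) vanishes outside $\Omega$ and agrees with $\mathbf C$ on $\Omega\setminus S$. Its largest row norm $m$ is therefore at least $C_{\min}$. By (4) and (5), for every $j$,

$$\big\|\boldsymbol\phi_j^T\mathbf R-(1+\mu)\mathbf x_j\big\|_2\le L\mu m+\nu<\frac{(1+\mu)m}{2}=:h. \tag{6}$$

The rows of $(1+\mu)\mathbf X$ are zero outside $\Omega$, and the largest has norm $2h$. Hence all scores outside $\Omega$ are below $h$, while the largest score is above $h$. Scores in $S$ are zero, so the next index lies in $\Omega\setminus S$. After $L$ iterations, $S=\Omega$. ∎

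Lemma 1 gives more if it is also applied to the selected atoms. The following refinement is not needed elsewhere in the paper.

**Proposition 1.** *Let $S$ contain $g<L$ indices of $\Omega$ and $b$ other indices, and put $\kappa=1-(2L-g+b-1)\mu$. If $\kappa\|\mathbf c_i\|_2>2\nu$ for some $i\in\Omega\setminus S$, then the next index lies in $\Omega\setminus S$.*

*Proof:* The hypothesis implies $\kappa>0$. Let $\theta$ be the right side of (4). Scores outside $\Omega\setminus S$ are at most $\theta$, so if the conclusion fails, all scores are at most $\theta$. By (4), $(1+\mu)\|\mathbf x_j\|_2$ is then at most $2\theta$ on $\Omega\setminus S$ and at most $\theta$ on $S$. It is zero elsewhere. Summing over $j$ and multiplying by $\mu$ gives

$$(1+\mu)(\theta-\nu)\le(2L-g+b)\mu\theta,$$

that is, $\kappa\theta\le(1+\mu)\nu$. Since $\mathbf x_i=\mathbf c_i$, we obtain $\kappa\|\mathbf c_i\|_2\le2\kappa\theta/(1+\mu)\le2\nu$, a contradiction. ∎

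For $d=1$, the noiseless case is the OMP condition $\mu<1/(2L-g+b-1)$ of [13]. The case $b=0$ gives the iteration-dependent noise condition of [14].

### B. SOMPT Under Bounded Noise

**Theorem 2.** *If (5) holds, then SOMPT recovers $\Omega$ for every threshold satisfying*

$$\|\mathbf N\|_2\le\tau\le\frac{(1+\mu)C_{\min}}2. \tag{7}$$

*In particular, it does so with $\tau=\epsilon$ when $\mu<1/(2L-1)$, $\|\mathbf N\|_2\le\epsilon$ and $C_{\min}>2\epsilon/(1-(2L-1)\mu)$. The same holds with the strict test if $\|\mathbf N\|_2<\tau$.*

*Proof:* The selections are those of Theorem 1. While $S\subsetneq\Omega$, the norm $\|\mathbf R\|_2$ is at least the largest score, which exceeds $h\ge\tau$, so the algorithm continues. When $S=\Omega$, the residual is an orthogonal projection of $\mathbf N$. Then $\|\mathbf R\|_2\le\|\mathbf N\|_2$, and the algorithm stops.

In the special case, $\nu\le\epsilon$ gives (5), and $\epsilon<C_{\min}/2$ gives (7). ∎

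A level of the same form as the upper end of (7) is used in [10] for a stopping rule based on correlations.

## V. Recovery Guarantees Under Unbounded Random Noise

In this section $\mathbf\Phi$ and $\mathbf C$ are fixed, $\mu<1/(2L-1)$, and $\mathbf N$ is random. Put

$$F_N(x)=\Pr(\|\mathbf N\|_2\le x),\qquad \rho=\frac{\big(1-(2L-1)\mu\big)C_{\min}}2 .$$

As in the proof of [1, Theorem 3], we take $F_N$ to be continuous. Remark 1 treats arbitrary distributions.

### A. SOMPS Under Unbounded Noise

**Theorem 3.** *SOMPS recovers $\Omega$ with probability at least $F_N(\rho)$.*

*Proof:* The event $\|\mathbf N\|_2<\rho$ has probability $F_N(\rho)$ and implies (5). ∎

### B. SOMPT Under Unbounded Noise

**Theorem 4.** *If $\rho\le\tau\le(1+\mu)C_{\min}/2$, then SOMPT, with either test, recovers $\Omega$ with probability at least $F_N(\rho)$.*

*Proof:* On the same event, (5) and (7) hold and $\|\mathbf N\|_2<\tau$. Apply Theorem 2. ∎

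The choice $\tau=\rho$ is the one in [1]. The choice $\tau=C_{\min}/2$ has the same guarantee and does not require knowledge of $L$. The Gaussian bounds in [1] come from inserting estimates of $F_N$ into Theorems 3 and 4, and we do not revisit that step.

**Remark 1 (Discontinuous distributions).** If $\mu>0$, which is automatic when $M<N$, continuity of $F_N$ is unnecessary in Theorem 3. It suffices to show that the selections remain correct when $\|\mathbf N\|_2=\rho$.

In that case the left side of (6) is at most $L\mu m+\rho\le h$. Let $\mathbf x_i$ be a largest row and put $\mathbf u=\mathbf x_i^T/m$. The score of $i$ is at least $h>0$, and the score of any $j\notin\Omega$ is at most $h$. Suppose both equal $h$. Then, for $p=i$ and for $p=j$, the sum

$$\sum_{k\in\Omega}B_{pk}\mathbf x_k+\boldsymbol\phi_p^T\mathbf N$$

has norm $h$. Its terms must therefore be parallel and attain their norm bounds $\mu m>0$ and $\rho>0$. Thus $\boldsymbol\phi_p^T\mathbf N=\pm\rho\,\mathbf u^T$. Since $\|\mathbf N\mathbf u\|_2\le\rho$, equality in the Cauchy–Schwarz inequality gives $\boldsymbol\phi_p=\pm\mathbf N\mathbf u/\rho$. Hence $\boldsymbol\phi_i=\pm\boldsymbol\phi_j$, contradicting $\mu<1$.

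Because $h>\rho$, Theorem 4 with $\tau=\rho$ and the test $\|\mathbf R\|_2\le\tau$ also holds without continuity when $\mu>0$.

## VI. Boundary Examples

**Example 1 (Condition (5) is sharp).** Let $0\le\mu<1/(2L-1)$. As in [11], [15], we use a Gram matrix with constant negative off-diagonal entries. The matrix $(1+\mu)\mathbf I-\mu\mathbf 1\mathbf 1^T$ of order $L+1$ has unit diagonal and is positive definite, because $L\mu<1$. Let $\mathbf\Phi$ be its positive definite square root. Take $d=1$ and $\mathbf C=(m,\dots,m,0)^T$ with $m>0$, and define the noise by

$$\mathbf\Phi^T\mathbf N=-\nu\mathbf 1,\qquad 2\nu=\big(1-(2L-1)\mu\big)m .$$

At the first iteration, (4) is an equality for every atom, and $\mathbf\Phi^T\mathbf Y=(h,\dots,h,-h)^T$. All scores tie, so the wrong atom may be chosen. This shows sharpness in terms of $\nu$. It makes no claim about sharpness in terms of $\|\mathbf N\|_2$.

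**Example 2 (The strict test).** Let $\mathbf\Phi$ have rank $M>L$. Choose $\mathbf N$ with columns orthogonal to the atoms in $\Omega$ and with $\|\mathbf N\|_2=\tau>0$, and suppose (2) holds. After $L$ correct iterations the residual is $\mathbf N$. The strict test does not stop, and the next iteration adds a wrong index. The proviso $\|\mathbf N\|_2<\tau$ in Theorem 2 therefore cannot be dropped for that test.

**Example 3 (Orthogonal atoms).** Let $\mathbf\Phi=\mathbf I_2$ and $d=2$. The pairs

$$(\mathbf C,\mathbf N)=\big(\mathrm{diag}(2,0),\ \mathrm{diag}(-1,1)\big)\quad\text{and}\quad\big(\mathrm{diag}(0,2),\ \mathrm{diag}(1,-1)\big)$$

both give $\mathbf Y=\mathbf I_2$ and $\|\mathbf N\|_2=\rho=1$, but their supports differ. No algorithm succeeds with probability one on both, so Remark 1 does not extend to $\mu=0$.

## VII. Conclusion

The correlations computed by SOMP approximate $1+\mu$ times the current coefficient error, with one error bound for all atoms. Under the condition of Zhang and Kim, that bound is less than half the norm of the largest row being approximated. Correct selection, correct termination and the bounds on the recovery probability all follow from this fact.
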